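# Exact Budgets Limit Learning in Restless Bandits: A Tight 1/N Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in average-reward restless bandits (RBs) under a generative model, when exactly $\alpha N$ of the $N$ arms must be active at each step. This rule is often treated as interchangeable with activating at most $\alpha N$ arms. We show that it changes what can be learned. There are homogeneous RBs, with a bounded number of arm states and bounded mixing time under every single-arm policy, for which no sample size guarantees an optimality gap below $c/N$. This holds even for policies that keep learning while they run. The order $1/N$ is tight. For fully heterogeneous arms, a regularized plug-in method attains a gap of $O(1/\sqrt n+1/N)$ from $n$ samples per state-action pair per arm, without non-degeneracy or local stability. The lower bound uses a synchronized regime that the exact budget makes impossible to re-enter. The upper bound uses a Lipschitz Lyapunov function that certifies the optimal gain up to $O(1/N)$.

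**Keywords:** Restless bandits, exact budget, sample complexity, minimax lower bounds, Lyapunov analysis.

## 1 Introduction

A restless bandit [Whittle, 1988] consists of $N$ two-action Markov decision processes (MDPs), called arms, that share an activation budget. Some authors require exactly $\alpha N$ activations per step [Hong et al., 2023], and others allow at most $\alpha N$ [Gast and Narasimha, 2025]. The second version is a special case of a weakly-coupled MDP (WCMDP).

Wu et al. [2026] give learning guarantees in both settings. For WCMDPs whose arms mix under every policy, their optimality gap is $\widetilde O(N/\sqrt n)+O(1/\sqrt N)$. For homogeneous RBs with an exact budget, it is $O(N/\sqrt n)+e^{-\Omega(N)}$, assuming ergodicity, non-degeneracy, local stability and strict action-value gaps. Each bound has a *floor*, a term that more data does not reduce, which comes from the planner they use. They regard the choice between the two budget rules as essentially a convention. This paper asks:

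> *If every arm mixes under every policy, can an exact budget alone create a floor that no learner can remove? If so, how large can it be?*

It can, and the worst-case floor is $\Theta(1/N)$. Theorem 1 gives the lower bound for identical arms, unlimited computation and arbitrary policies. Theorem 2 matches it for heterogeneous arms with a stationary deterministic policy. Under an at-most budget the obstruction disappears, because a misplaced arm can stay passive until it is back in place.

The lower bound is delicate because mixing works against it. Aperiodicity lets an arm leave its schedule at no cost, and a controller could use this freedom to repair the system. Our construction blocks such repairs with a conservation law. For the upper bound, we show that all but $O(1)$ arms can be made to track an optimal $N$-armed trajectory.

## 2 Related Work

We discuss three lines of work.

*Planning for RBs/WCMDPs.* Gaps of $O(1/\sqrt N)$ are known under weak conditions [Hong et al., 2023, 2024a, Zhang et al., 2025]. The smaller average-reward gaps of Hong et al. [2024b, 2026] and Gast and Narasimha [2025] require non-degeneracy and local stability. Yan et al. [2025] obtain $\widetilde O(1/N)$ in degenerate finite-horizon problems. We borrow virtual arms from Hong et al. [2023], fixed priorities from the ID policy of Hong et al. [2024a], and coupling through the passive action from Gast and Narasimha [2025]. Our virtual arms follow an optimal joint policy instead of independent single-arm policies. The use of an unstable linear mode to force a loss follows Hong et al. [2024b], who bound the distance to the LP relaxation from below.

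*Learning for RBs/WCMDPs.* Our analysis extends the drift transfer of Wu et al. [2026]. Akbarzadeh and Mahajan [2022] exploit Lipschitz value functions, which they assume. The closest negative result is by Khun [2023], who observed that well-behaved arms can form a multichain system and drew consequences for online learning. To our knowledge, it was not known whether this can affect the optimal gain of arbitrarily large systems under uniform mixing, or by how much.

*Tabular average-reward MDPs.* Rare irreversible transitions are a known obstacle to learning multichain MDPs [Zurek and Chen, 2024], and the last step of our lower bound is of that kind. Our algorithm adapts span truncation [Fruit et al., 2018] and span penalization [Zurek and Chen, 2025]. It replaces the span by a Lipschitz constant, as in Wasserstein robust optimization [Gao and Kleywegt, 2023].

## 3 Problem Setup

**General notation.** Let $[N]=\{1,\dots,N\}$. For joint states, let $d(\mathbf s,\mathbf s')=\frac1N|\{i:s_i\ne s_i'\}|$. Lipschitz constants always refer to $d$. Logarithms are natural unless a base is shown.

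### 3.1 Restless Bandits

Arm $i$ has $S$ states, actions $\{0,1\}$, a kernel $P_i$ and known rewards $r_i\in[0,1]$. Arms move independently given their actions. A joint action is feasible if $\sum_i a_i=\alpha N$, where $0<\alpha<1$ and $\alpha N$ is an integer. The RB is *homogeneous* if all arms are identical.

**Performance criterion.** With $r(\mathbf s,\mathbf a)=\frac1N\sum_i r_i(s_i,a_i)$, the gain of a possibly history-dependent policy is
$$\rho^\Pi(\mathbf s_0)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\Pi r(\mathbf S_t,\mathbf A_t).$$
A stationary policy attains the optimal gain $\rho^\star(\mathbf s_0)$ [Puterman, 1994, Chapter 9]. Write $\bar\rho=\max_{\mathbf s}\rho^\star(\mathbf s)$.

### 3.2 Generative Model

The learner draws $n$ next states for each state-action pair of each arm and forms empirical kernels $\widehat P_i$. In a homogeneous RB it may sample a single arm. We measure model error by
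$$\Delta(P,Q)=\frac1N\sum_i\max_{s,a}\|P_i(\cdot\mid s,a)-Q_i(\cdot\mid s,a)\|_{\rm TV}.$$

## 4 Learning via a Regularized Plug-In Approach

For a model $Q$, define the Bellman operator and the Lipschitz envelope by
$$\mathcal T_QV(\mathbf s)=\max_{\mathbf a\text{ feasible}}\{r(\mathbf s,\mathbf a)+\mathbb E_Q[V(\mathbf S_1)\mid\mathbf s,\mathbf a]\},\qquad \mathcal E_\Lambda V(\mathbf s)=\min_{\mathbf s'}\{V(\mathbf s')+\Lambda d(\mathbf s,\mathbf s')\}.$$
Thus $\mathcal E_\Lambda V$ is the largest $\Lambda$-Lipschitz function below $V$. Given a horizon $k$, set
$$U_0=0,\quad U_{t+1}=\mathcal E_\Lambda\mathcal T_QU_t,\quad \zeta_\Lambda=\tfrac1k\min_{\mathbf s}U_k(\mathbf s),\quad V_\Lambda=\max_{0\le t<k}(U_t-t\zeta_\Lambda).\tag{1}$$

For a failure probability $\eta$, let $\delta=\min\{1,\sqrt{(2S+\log(1/\eta))/n}\}$. The learner computes (1) with $Q=\widehat P$ and $k=\lceil1/\delta\rceil$, for every power of two $\Lambda\in[1,1/\delta]$. It selects the $\Lambda$ that maximizes $\zeta_\Lambda-\Lambda\delta$. It returns the policy $\widehat\Pi$ that attains the maximum in $\mathcal T_{\widehat P}V_\Lambda$.

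For homogeneous arms all these functions depend only on state counts, so an iteration takes $N^{O(S)}$ operations. For heterogeneous arms the computation is exponential in $N$, and our guarantee is statistical only.

## 5 Main Results

We use the mixing assumption that Wu et al. [2026] impose on WCMDPs.

**Assumption 1 (Uniform mixing).** For every arm, every stationary single-arm policy induces a unichain Markov chain that, from any state, is within total variation distance $1/4$ of stationarity after $\tau\ge1$ steps.

### 5.1 Lower Bound

**Theorem 1.** *There are absolute constants $S,\tau,N_0$ and $c>0$ with the following property. Let $\alpha=2/5$, let $N\ge N_0$ be a multiple of $5$, and let $n\ge1$. There are two homogeneous RBs with $S$ states and the same rewards, both satisfying Assumption 1, and an initial state $\mathbf s_0$, such that:*

1. *For every learning algorithm, on at least one of the two RBs its output $\Pi$ satisfies*
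$$\rho^\star(\mathbf s_0)-\rho^\Pi(\mathbf s_0)\ge c/N$$
*with probability at least $1/8$. The policy $\Pi$ may be randomized and history-dependent.*
2. *In both RBs, $\rho^\star(\mathbf s_0)-\rho^\star(\mathbf s_1)\ge c/N$ for a state $\mathbf s_1$ that differs from $\mathbf s_0$ in one arm.*

History-dependent policies include online learners, so Part 1 also rules out sublinear regret on this class. Part 2 shows that the optimal gain depends on the initial state although every arm is unichain. As usual in minimax bounds, the kernels depend on $N$ and $n$. The constants $S$, $\tau$ and $N_0$ are very large, and we have not optimized them.

### 5.2 Upper Bound

Below, $\Lambda_0\ge1$ is a constant that is polynomial in $S$, $\tau$ and $1/\min\{\alpha,1-\alpha\}$. The learner does not need to know it.

**Theorem 2.** *Consider a possibly heterogeneous RB satisfying Assumption 1. With probability at least $1-\eta$, for every initial state $\mathbf s_0$,*
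$$\bar\rho-\rho^{\widehat\Pi}(\mathbf s_0)\le4\Lambda_0\sqrt{\frac{2S+\log(1/\eta)}{n}}+\frac{\Lambda_0}{N}.$$

A standard argument shows that the first term is necessary for heterogeneous arms and stationary policies (Appendix A.2). Take $S,\tau,\alpha$ as in Theorem 1 and fix $\eta<1/8$. The minimax gap for learning a stationary policy is then
$$\Theta\big(1/\sqrt n+1/N\big).$$

### 5.3 Perturbation Analysis

Theorem 2 follows from a statement about the true model alone.

**Theorem 3.** *Under Assumption 1, there is a $\Lambda_0$-Lipschitz function $V$ with*
$$\mathcal T_PV\ge V+\bar\rho-\Lambda_0/N.$$
*Consequently, for every model $Q$ and all states $\mathbf s,\mathbf s'$,*
$$\rho^\star_Q(\mathbf s')\ge\rho^\star_P(\mathbf s)-\Lambda_0\big(\Delta(P,Q)+1/N\big).$$

By Part 2 of Theorem 1, the term $1/N$ cannot be improved, even if $V$ may be arbitrarily large. Under an at-most budget, it can be deleted from Theorem 2 and from the last display (Appendix A.3). The floor is therefore caused by the budget rule.

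Theorems 2 and 3 also hold, with another $\Lambda_0$, for any homogeneous RB that has one irreducible aperiodic single-arm policy (Appendix A.1). Of the four RB conditions of Wu et al. [2026], ergodicity alone thus suffices. When all four hold, their floor is smaller than ours.

## 6 A Lipschitz Lyapunov Framework

Call $V$ a *Lyapunov function of level $\zeta$* for $Q$ if $\mathcal T_QV\ge V+\zeta$. Up to sign and scale, this inequality combines the drift and gap-dominance conditions of Wu et al. [2026]. We transfer it through the Lipschitz constant of $V$, which avoids their factor $N$.

**Lemma 6.1 (Drift transfer).** *Let $V$ be $\Lambda$-Lipschitz and of level $\zeta$ for $Q$, and let $\Delta(P,Q)\le\delta$. Then $V$ has level $\zeta-\Lambda\delta$ for $P$. The policy attaining $\mathcal T_QV$ has gain at least $\zeta-\Lambda\delta$ under $P$ from every state.*

*Proof.* Couple the transitions under $P$ and $Q$ maximally, arm by arm. The next states have expected distance at most $\delta$, so the expectations of $V$ differ by at most $\Lambda\delta$. This gives the level. Telescoping the resulting inequality along the policy gives the gain. ∎

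The next lemma uses a standard device for monotone maps [Gaubert and Gunawardena, 2004].

**Lemma 6.2.** *In (1), $V_\Lambda$ is $\Lambda$-Lipschitz and has level $\zeta_\Lambda$ for $Q$. If $Q$ has a $\Lambda'$-Lipschitz Lyapunov function of level $\zeta$ with $\Lambda'\le\Lambda$, then $\zeta_\Lambda\ge\zeta-\Lambda'/k$.*

*Proof.* A maximum of $\Lambda$-Lipschitz functions is $\Lambda$-Lipschitz. Since $\mathcal T_QU_t\ge U_{t+1}$ and $U_k-k\zeta_\Lambda\ge U_0$,
$$\mathcal T_QV_\Lambda\ge\zeta_\Lambda+\max_{1\le t\le k}(U_t-t\zeta_\Lambda)\ge\zeta_\Lambda+V_\Lambda.$$
For the second claim, shift the given function $V$ so that $-\Lambda'\le V\le0$. We have $\mathcal E_\Lambda\mathcal T_QV\ge V+\zeta$, so induction gives $U_k\ge V+k\zeta$. ∎

## 7 Proof of Theorem 1

**Proof roadmap.** Each arm runs around a cycle of prescribed actions and periodically places a random demand. If all arms place their demands together, a few indifferent arms absorb the fluctuations (Lemma 7.2). Once one arm is reset, the exact budget prevents the arms from ever being synchronized again (Lemma 7.3). They then lose a constant total reward per step (Lemma 7.4). Finally, we hide a rare reset behind an action that the learner cannot identify.

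### 7.1 Construction

**The schedule.** Let $\beta\approx0.7549$ solve $\beta^2+\beta^3=1$, so that $1-\beta=\beta^5$. Define two vectors indexed by $\mathbb Z_5=\{0,\dots,4\}$:
$$\sigma=(0,1,1,0,0),\qquad\gamma=(\beta^3,\beta^2,\beta^3,\beta^5,\beta^4).$$
Then $\gamma_f=(1-\beta)\sigma_f+\beta\gamma_{f+1}$ for every $f$. Both vectors sum to $2$, all $\gamma_f$ lie in $[0.245,0.57]$, and $\gamma_0=\gamma_2$.

Let $h\equiv2\pmod5$ be a large absolute constant, fixed in Appendix B.3, and put $H=3h$. The *positions* are the elements of $\mathbb Z_{5H}$. Multiples of $H$ are *demand positions*, and the others are *rigid*. Define $f:\mathbb Z_{5H}\to\mathbb Z_5$ by
$$(f(2),f(3),f(4))=(2,4,2),\qquad f(j+3)=f(j)+\mathbb I\{j\text{ is rigid}\}.$$
This is consistent, because each residue class mod $3$ has $5h$ or $5h-5$ rigid positions. Put $g(j)=\gamma_{f(j)}$. Put $w(j)=\sigma_{f(j)}$ at rigid positions and $w(j)=g(j)$ at demand positions. The two *entrances* are $e_1=2$ and $e_0=H+3$. We have:

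- **(P1)** $g(j)=(1-\beta)w(j)+\beta g(j+3)$ for all $j$.
- **(P2)** $\sum_{k=0}^4w(j+kH)=2$ for all $j$.
- **(P3)** $g(e_0+l)=g(e_1+l)$ for $l=0,1,2$.
- **(P4)** $w(e_a-1)=w(e_a)=a$ for $a=0,1$.

Property (P1) is immediate. For (P2), adding $H$ to $j$ changes $f$ by $h$ or $h-1$, according to $j$ mod $3$, and neither is divisible by $5$. For (P3), the values of $f$ at $e_0,e_0+1,e_0+2$ are $(4+h-1,\,2+h,\,2+h+1)=(0,4,0)$. For (P4), the values of $f$ at $1,2,H+2,H+3$ are $1,2,4,0$.

**The arm.** Let $q=\frac12\sqrt{\log N/N}$ and $\theta=1/(2nN)$. An arm arriving at a demand position $j$ draws a *mark*, which is its set of acceptable actions. The mark is $\{1\}$, $\{0\}$ or $\{0,1\}$ with probabilities $g(j)-q$, $1-g(j)-q$ and $2q$. At position $0$, probability $N^{-2}$ is moved from the mark $\{0\}$ to a *starred* copy of it.

The states are the rigid positions, the marked demand positions, a switch state $\mathsf x$ and a reset state $\mathsf z$. Hence $S=5H+13$. The transitions are as follows.

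- At a rigid position $j$, action $w(j)$ leads to $j+1$, and the other action leads to $\mathsf z$. If $j+1$ is an entrance, the move to $j+1$ is diverted to $\mathsf x$ with probability $1/h$.
- At a demand position $j$, both actions lead to $j+1$.
- At $\mathsf x$, action $a$ leads to $e_a+1$.
- At $\mathsf z$, action $a$ leads to $\mathsf z$ or to $e_{1-a}$, each with probability $1/2$.

Call this kernel $P^\circ$. For $b\in\{0,1\}$, the kernel $P^b$ differs in one place: action $b$ in the starred state *leaks* to $\mathsf z$ with probability $\theta$.

The reward is $0$ in $\mathsf z$ and for an unacceptable action at a demand position. Otherwise it is $1$. Let $L_t$ be the number of arms with reward $0$ at time $t$. The state $\mathbf s_0$ has $N/5$ arms at each position $4+kH$.

### 7.2 Key Lemmas

The following lemmas hold for $P^0$ and $P^1$ when $N$ is large.

**Lemma 7.1.** *Assumption 1 holds with $\tau$ depending only on $h$.*

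**Lemma 7.2.** *$\rho^\star(\mathbf s_0)\ge1-o(1/N)$, uniformly in $n$.*

**Lemma 7.3.** *Suppose some arm is in $\mathsf z$ at time $0$. On every feasible trajectory and for every $t\ge1$, either some arm is in $\mathsf z$ during $[t,t+10H]$, or demands are placed at two times in this interval that differ mod $3$.*

**Lemma 7.4.** *There is an absolute constant $c_1>0$ such that, if some arm starts in $\mathsf z$, every policy has $\liminf_T\frac1T\sum_{t<T}\mathbb EL_t\ge c_1$.*

We prove Lemma 7.3 in Section 7.3 and the others in Appendix B.

**Proof of Theorem 1.** For Part 2, move one arm of $\mathbf s_0$ to $\mathsf z$ and apply Lemmas 7.2 and 7.4.

For Part 1, first run the learner and its policy under $P^\circ$. An arm that never enters $\mathsf z$ almost surely returns to position $0$, and draws the star, infinitely often. Hence for some $b$, the following event has probability at least $1/2$: either $\mathsf z$ is visited, or action $b$ is played infinitely often in the starred state.

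Couple this run with a run under $P^b$, using independent coins for the leaks. Given the first run, the samples contain no leak with probability at least $1-nN\theta=1/2$. In that case the runs agree until the first leak, so on the event above the second run almost surely visits $\mathsf z$. Thus $\mathsf z$ is visited under $P^b$ with probability at least $1/4$.

It follows that, with probability at least $1/8$, the output policy visits $\mathsf z$ with probability at least $1/8$. Apply Lemma 7.4 from the first visit and use Fatou's lemma. Such a policy has gain at most $1-c_1/(8N)$. Lemma 7.2 gives the claim with $c=c_1/16$. ∎

### 7.3 Proof of Lemma 7.3

Let the *label* $\lambda_i(t)$ be the position of arm $i$, or $\mathsf z$. An arm in $\mathsf x$ that plays $a$ gets the label $e_a$. The arm *jumps* at time $u$ if $\lambda_i(u)$ is a position and $\lambda_i(u-1)\ne\lambda_i(u)-1$. By (P4) and the transition rules,
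$$\text{every jump lands on some }e_a\text{ and follows the action }1-a,\text{ whereas }w(e_a-1)=a.\tag{2}$$

Suppose the lemma fails for $t$. Consecutive demands of an arm that avoids $\mathsf z$ are $H$ steps apart if it does not jump in between, and $H\pm1$ steps apart if it does. Hence no arm jumps during $(t+2H,t+8H]$, and at each such time all labels are congruent mod $3$.

Let $u$ be the last time up to $t+2H$ at which some arm jumps. It exists because the arm that started in $\mathsf z$ has left it. No arm is in $\mathsf z$ during $[u,t+2H]$, since it would have to jump later. So every label increases by one at each step from $u$ to $t+8H$, and the labels $\lambda_i(u)$ are congruent mod $3$.

Since $e_0\not\equiv e_1\pmod3$, all arms that jump at $u$ land on the same $e_a$. Since $e_a-1\not\equiv0\pmod 3$, all positions $\lambda_i(u)-1$ are rigid. The arms carry exactly these labels at some time in $[t+2H,t+7H)$, and none then enters $\mathsf z$. Therefore
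$$\sum_iw(\lambda_i(u)-1)=\alpha N.$$
At time $u-1$, each arm that does not jump played $w(\lambda_i(u)-1)$. By (2), each arm that jumps played $1-a$ in place of $a$. These deviations all have the same sign, so the budget was violated at time $u-1$. ∎

## 8 Proof of Theorem 2

**Model accuracy.** Let $\Delta_i$ be the error of arm $i$, so that $\Delta(P,\widehat P)=\frac1N\sum_i\Delta_i$. Hoeffding's inequality and a union bound give $\mathbb P(\Delta_i\ge y)\le S2^{S+1}e^{-2ny^2}$. Hence $\mathbb Ee^{n\Delta_i^2}\le1+S2^{S+1}\le e^{2S}$. By the inequalities of Jensen and Markov, $\Delta(P,\widehat P)\le\delta$ with probability at least $1-\eta$. No independence across arms is needed.

**Completing the proof.** Work on this event, and assume $2\Lambda_0\delta\le1$, since otherwise the bound is trivial. The grid then contains some $\Lambda\in[\Lambda_0,2\Lambda_0)$. Theorem 3 and Lemmas 6.1 and 6.2 give
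$$\zeta_\Lambda-\Lambda\delta\ge\bar\rho-\Lambda_0/N-\Lambda_0\delta-\Lambda_0/k-2\Lambda_0\delta\ge\bar\rho-\Lambda_0/N-4\Lambda_0\delta.$$
The selected value of $\Lambda$ scores at least as well. By the same two lemmas, its score is a lower bound on the true gain of $\widehat\Pi$. ∎

## 9 Proof of Theorem 3

**Proof roadmap.** We read (1) as a game in which an adversary may move arms at a price of $\Lambda/N$ each. We then build a controller that tracks an optimal trajectory and repairs each moved arm at bounded total cost. It uses the following lemma, proved in Appendix A.1. Put $\kappa=\frac12\min\{\alpha,1-\alpha\}$.

**Lemma 9.1.** *There is $\ell=O(S\tau^2\log(2S\tau)\log(1/\kappa))$ with the following property. Take an arm under arbitrary nonanticipating control and an independent, always passive copy of it, from any two states. With probability at least $1-\kappa/4$, they are in the same state at some time before $\ell$.*

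### 9.1 Step 1: The game

Take $Q=P$ and $k=N\ell$ in (1). At time $t$, the adversary replaces the current state $\mathbf s$ by a minimizer $\mathbf S_t$ in the envelope defining $U_{k-t}(\mathbf s)$. The controller then acts, and the arms move under $P$. If $D$ is the total number of arm moves made by the adversary, induction gives, for every controller,
$$U_k(\mathbf s)\ge\mathbb E\sum_{t<k}r(\mathbf S_t,\mathbf A_t)+\frac\Lambda N\,\mathbb ED.\tag{3}$$
The controller may use extra randomness, provided that each transition has the correct law given the past.

Run a *virtual* system under an optimal stationary policy, from a stationary distribution with mean reward $\bar\rho$. A real arm whose state and action agree with those of its virtual arm copies the virtual transition. The other real arms move independently. Rank the arms by a uniform permutation that is independent of the virtual system.

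### 9.2 Step 2: The controller

Divide time into $N$ windows of length $\ell$. At the start of window $v$, before the adversary moves, call an arm *unmatched* if its real and virtual states differ. Let $J_v\le N$ be the least $j\ge0$ such that at most $\kappa j$ unmatched arms have rank above $j$. The unmatched arms of rank above $J_v$ are the *chasers* of this window.

A chaser requests the passive action until it meets its virtual arm, and the virtual action from then on. Every other arm requests its virtual action. The controller grants the requests of all ranks above $j$, for the least $j\ge J_v$ at which they extend to a feasible action.

Let $M_v$ be the least $j_0$ such that, for all $j\ge j_0$ and throughout the window, the virtual arms of rank at most $j$ include at least $\kappa j$ active and $\kappa j$ passive arms. Hoeffding's inequality also holds for sampling without replacement [Hoeffding, 1963], so
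$$\mathbb EM_v\le\bar M:=2\ell\sum_{j\ge0}(j+1)e^{-2\kappa^2j}.$$
For $j=\max\{J_v,M_v\}$, at most $\kappa j$ requests above rank $j$ differ from the virtual actions. The lowest $j$ ranks can offset this difference. Hence all requests above rank $\max\{J_v,M_v\}$ are granted.

### 9.3 Step 3: Drift of the reserve

Let $D_v$ count the adversary's moves in window $v$. Let $F_v$ count the arms of rank above $J_v$ that are unmatched at its end. Each such arm has rank at most $M_v$, or was moved, or is a chaser whose undisturbed passive path misses its virtual arm. Lemma 9.1 gives
$$\mathbb EF_v\le\bar M+\mathbb ED_v+\tfrac{\kappa^2}4\mathbb EJ_v.$$
For $j=\lceil J_v/(1+\kappa)+F_v/\kappa\rceil$, the number of unmatched arms above rank $j$ is at most $(J_v-j)^++F_v\le\kappa j$. Thus $J_{v+1}\le j$. Since $1/(1+\kappa)\le1-\kappa/2$,
$$\mathbb EJ_{v+1}\le(1-\kappa/4)\,\mathbb EJ_v+1+(\bar M+\mathbb ED_v)/\kappa.\tag{4}$$

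### 9.4 Step 4: Completing the proof

At each time in window $v$, at most $2J_v+M_v+D_v$ arms differ from their virtual arms in state or action. Summing (4) over the windows, with $J_0\le N$, yields
$$N\Big(k\bar\rho-\mathbb E\sum_{t<k}r(\mathbf S_t,\mathbf A_t)\Big)\le\ell\sum_{v<N}\mathbb E(2J_v+M_v+D_v)\le\Lambda_0(N+\mathbb ED).$$
Here $\Lambda_0\ge2\ell$ is polynomial in $\ell$ and $1/\kappa$ and does not depend on $\Lambda$. With $\Lambda=\Lambda_0$, inequality (3) gives $U_k\ge k\bar\rho-\Lambda_0$. Lemma 6.2 supplies $V$, and Lemma 6.1 gives the bound on $\rho_Q^\star$. ∎

## 10 Conclusion

Under uniform single-arm mixing, an exact budget can make a single reset permanently costly. The worst-case cost per arm is $\Theta(1/N)$, and this is also the best accuracy that a learner can guarantee. Two questions remain open. One is whether a floor of this order can arise near a single fixed kernel, since our parameter $q$ varies with $N$. The other is whether Theorem 2 can be achieved in polynomial time for heterogeneous arms.

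## A Technical Lemmas

### A.1 Proof of Lemma 9.1

Let $\mu$ be the stationary law of the passive chain, and let $G=\{s:\mu(s)\ge1/(8S\tau)\}$. Consider a stationary policy that is passive on $G$. Started from $\mu$, its chain stays in $G$ through time $\tau$ with probability at least $1-(\tau+1)/(8\tau)\ge3/4$. Its laws at time $\tau$ from any two starts are within $1/2$ in total variation. So from any state it is in $G$ at time $\tau$ with probability at least $1/4$.

Actions on $G$ do not affect the hitting time of $G$. Its mean is therefore at most $4\tau$ under every stationary policy. When all stationary policies reach a target almost surely, one of them maximizes the mean hitting time over all controls [Bertsekas and Tsitsiklis, 1991]. The bound $4\tau$ thus holds for every control.

Put $t_0=\tau\lceil\log_2(16S\tau)\rceil$. At every time $t\ge t_0$, the passive copy is in each state of $G$ with probability at least $1/(16S\tau)$. The controlled arm visits $G$ during $[t_0,t_0+8\tau]$ with probability at least $1/2$. By independence, they meet by time $t_0+8\tau$ with probability at least $1/(32S\tau)$. Repeating this over $\lceil32S\tau\log(4/\kappa)\rceil$ blocks proves the lemma. ∎

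This is the only use of Assumption 1 in Theorems 2 and 3. Suppose instead that some stationary policy has all $t_0$-step transition probabilities at least $p_0>0$. A chaser following that policy meets its virtual arm with probability at least $p_0$ every $t_0$ steps, and Section 9 applies as written.

### A.2 Necessity of the sampling term

Let $\alpha=2/5$, let $N$ be large, and put $\varepsilon=1/(20\sqrt n)$. Draw $\mathbf b$ uniformly from $\{\pm1\}^N$. Arm $i$ has states $\{0,1\}$, earns its state as reward, and moves to $1$ with probability $\frac12+\varepsilon b_ia_i$. The gain is $\frac12$ plus $\varepsilon/N$ times the long-run mean of $\mathbf b\cdot\mathbf A_t$. For the optimal policy, this mean is at least $0.3N$ on average over $\mathbf b$.

Under a learned stationary policy, $\mathbf A_t$ depends on $\mathbf b$ only through the data and $\mathbf S_t$. Comparing both with fair coins bounds the mutual information by $I(\mathbf b;\mathbf A_t)\le4\varepsilon^2N(2n+1)$. The Donsker–Varadhan inequality gives
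$$\mathbb E[\mathbf b\cdot\mathbf A_t]\le\sqrt{2\alpha N\,I(\mathbf b;\mathbf A_t)}\le0.16N.$$
The gap therefore has mean at least $0.14\varepsilon$, and it never exceeds $0.8\varepsilon$. It is at least $0.04\varepsilon$ with probability at least $1/8$. ∎

### A.3 Comparison with an at-most budget

Allow $\sum_ia_i\le\alpha N$, and let $\mathbf s,\mathbf s'$ differ in one arm. From $\mathbf s'$, copy an optimal $k$-step trajectory from $\mathbf s$, but keep that arm passive until it meets its counterpart. This is the coupling of Gast and Narasimha [2025], and it is now feasible. By Lemma 9.1 it costs at most $2\ell/N$ in expectation.

Hence $\mathcal T_P^k0$ is $2\ell$-Lipschitz for every $k$, and the envelope $\mathcal E_{\Lambda_0}$ in (1) has no effect. Since $\mathcal T_P^k0/k\to\rho^\star$, the optimal gain is constant. Lemma 6.2 then gives $\Lambda_0$-Lipschitz Lyapunov functions with levels arbitrarily close to $\bar\rho$. ∎

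## B Proof Details of the Lemmas Used in Theorem 1

For an arm $i$ at a demand position, write $g_i$ for the value of $g$ there. Write $a_i^-$ and $a_i^+$ for its smallest and largest acceptable actions. These are Bernoulli variables with means $g_i-q$ and $g_i+q$.

### B.1 Proof of Lemma 7.1

Fix a stationary policy, and choose in each state an action that it plays with probability at least $1/2$. Ignoring marks and leaks, these actions define a graph on $\mathbb Z_{5H}\cup\{\mathsf x,\mathsf z\}$. Every edge has probability at least $1/(2h)$ under the policy.

If the chosen action differs from $w(j)$ at some rigid $j$, then every vertex leads to $\mathsf z$, which has a self-loop. Otherwise every vertex leads to $\mathsf x$. Then $\mathsf x$ lies on a cycle of length $5H$ and on a cycle of length $H+1$ or $4H-1$. These lengths are coprime, because $H+1\equiv2\pmod5$.

In both cases, one state is reached from every state in exactly $k$ steps with probability at least $(2h)^{-k}$, where $k$ depends only on $h$. This Doeblin condition proves the lemma. ∎

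### B.2 Proof of Lemma 7.2

Keep every arm on schedule, with an arm in $\mathsf x$ playing the action of the entrance it replaced. By (P2), this meets the budget whenever the positions are rigid. At the remaining times all arms place demands, and $\sum_ig_i=\alpha N$. The least feasible number of unacceptable actions is then
$$\Big(\sum_ia_i^--\alpha N\Big)^++\Big(\alpha N-\sum_ia_i^+\Big)^+.$$
By Hoeffding's inequality, each term has mean at most
$$\int_0^\infty e^{-2(qN+y)^2/N}dy\le\frac{e^{-2q^2N}}{4q}=\frac1{2\sqrt{\log N}}.$$
At most $N/5$ arms are starred, and each action is played by at least $2N/5$ arms. So every starred arm assigned the leaking action can swap actions with an unstarred arm. This avoids all leaks and adds at most $2/N$ to the mean loss. ∎

### B.3 Proof of Lemma 7.4

Fix a policy. Below, $c$ and $C$ are positive absolute constants and $K$ depends only on $h$. All three may change from line to line. We take $N$ large after fixing $h$.

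Let $\mathbb E_t$ condition on the history up to time $t$, excluding the marks and actions of time $t$. For a bounded process, let $\langle Y\rangle=\lim\frac1T\sum_{t<T}\mathbb EY_t$. We take the limit along a subsequence on which $\langle L\rangle$ equals the liminf in the lemma and all averages below converge. These averages are invariant under time shifts. Define
$$L_t^+=L_t+\dots+L_{t+3},\qquad R_t=\mathbb E_t\sum_{u\ge0}\beta^{u/3}L_{t+u}.$$
Then $\langle R\rangle\le K\langle L\rangle$. Let $m_t$ be the number of arms at demand positions at time $t$.

We need one moderate-deviation estimate.

**Lemma B.1.** *Take $k$ independent marks, weights $c_i\in[0,1]$ with sum $W$, and $0\le b\le0.004$. Each of the sums $\sum_ic_i(a_i^--g_i)$ and $\sum_ic_i(g_i-a_i^+)$ is at least $(b-q)W-5\sqrt W$ with probability at least $\exp(-3kb^2-1)$.*

*Proof.* Raise the mean of each $a_i^-$, or of each $1-a_i^+$, by $b$. All means stay in $[0.24,0.76]$, so the new law has relative entropy at most $kb^2/0.36$ with respect to the old one. By Chebyshev's inequality, the event $G$ in question has probability at least $0.99$ under the new law. Data processing gives $0.99\log(1/\mathbb P(G))\le kb^2/0.36+\log2$. ∎

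**Step 1: A conservation law.** Put $g(\mathsf z)=0$ and
$$Z_t=\frac1{1-\beta}\Big(\sum_ig(\lambda_i(t))-\alpha N\Big).$$
By (P3), $Z_t$ does not depend on the actions at time $t$. If arm $i$ avoids $\mathsf z$ during $[t,t+3]$, then (P1) and (P3) give
$$g(\lambda_i(t))=(1-\beta)w(\lambda_i(t))+\beta g(\lambda_i(t+3)),$$
whether or not it jumps. Such an arm plays $w(\lambda_i(t))$ unless it places a demand. Sum over the arms and use $\sum_iA_{i,t}=\alpha N$. Each arm that visits $\mathsf z$ contributes an error of at most $2/(1-\beta)\le9$, so
$$\Big|\beta Z_{t+3}-Z_t-\sum_{i\text{ demanding at }t}(A_{i,t}-g_i)\Big|\le9L_t^+.\tag{5}$$

Let $\xi_t$ be the sum of $\frac12(a_i^-+a_i^+)-g_i$ over the demanding arms, and let $\nu_t$ count their marks $\{0,1\}$. Then $\mathbb E_t\xi_t=0$ and $\mathbb E_t\nu_t=2qm_t$. From (5),
$$|\beta Z_{t+3}-Z_t-\xi_t|\le\nu_t/2+10L_t^+.\tag{6}$$
Since $Z$ is bounded, we can iterate (6) forward and take expectations:
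$$|Z_t|\le q\sum_{l\ge0}\beta^l\,\mathbb E_tm_{t+3l}+KR_t\le\frac{qN}{1-\beta}+KR_t.\tag{7}$$
Thus an imbalance can be removed without loss only by indifferent arms at times in the same class mod $3$.

**Step 2: Large demands.** Call $t$ *large* if $m_t>N/h^2$. Call an arm *scheduled* at $t$ if it is at a position $j$ such that $j+3l$ is a demand position for some $0\le l\le h-2$. Let $k_t$ count these arms. We claim that
$$t\text{ large}\quad\Longrightarrow\quad R_t\ge N^{1/2-0.9k_t/N}.\tag{8}$$

A scheduled arm passes no entrance before its demand. An arm at an entrance needs at least $H-3$ steps to reach a demand position. Hence the demands at times $t+3l$, for $0\le l\le h-2$, come exactly from the scheduled arms that do not first enter $\mathsf z$. Draw the marks of all scheduled arms in advance, hidden from the controller. Give arm $i$ the weight $c_i=\beta^l$ for its value of $l$, so that $W\ge m_t>N/h^2$.

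Suppose $Z_t\ge0$. The other case is symmetric and uses $a_i^+$. Iterating (5) gives
$$\beta^{h-1}Z_{t+H-3}+K\sum_{u=t}^{t+H}L_u\ge\sum_ic_i(a_i^--g_i).$$
Apply Lemma B.1 with $b=1.05q$, and note that $q\sqrt W\to\infty$. With probability at least $e^{-1}N^{-0.83k_t/N}$, the right side is at least $0.04qN/h^2$.

Choose $h$ so that $\beta^{h-1}/(1-\beta)\le0.01/h^2$. On this event, (7) gives
$$K\Big(R_{t+H-3}+\sum_{u=t}^{t+H}L_u\Big)\ge0.03\,qN/h^2.$$
Taking $\mathbb E_t$ and using $qN=\frac12\sqrt{N\log N}$ proves (8).

**Step 3: Demands often occur in a class with no recent large time.** Let $I_t=1$ if none of $t,t-3,\dots,t-H+3$ is large, and $I_t=0$ otherwise. Put $X_t=I_{t-3}(1-I_t)$. Let $B_t$ indicate that more than $100N/h$ arms visit $\mathsf x$ or $\mathsf z$ during $[t-20H,t]$.

In that interval each arm has at most $21$ chances to enter $\mathsf x$, each with conditional probability at most $1/h$. Chernoff's bound for $\mathsf x$ and Markov's inequality for $\mathsf z$ give
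$$\langle B\rangle\le K\langle L\rangle/N+e^{-N/h}.$$

Suppose $X_t=1$ and $B_t=0$. Then $t$ is large, but $t-3,\dots,t-H$ are not. A scheduled arm that avoided $\mathsf x$ and $\mathsf z$ during $[t-H,t]$ placed a demand at one of those times. Thus $k_t\le N/h+100N/h$, and (8) gives
$$\langle X\rangle\le N^{-1/2+C/h}\langle L\rangle+e^{-N/h}.\tag{9}$$

Next, suppose there is no loss during $[t,t+10H]$. Lemma 7.3 gives two demand times in this interval that differ mod $3$. If $I=0$ at both, there are large times $v,v'\in[t-H,t+10H]$ that differ mod $3$. An arm scheduled at both must visit $\mathsf x$ or $\mathsf z$ in between. So if $B_{t+10H}=0$ and $h\ge1000$, then $\min\{k_v,k_{v'}\}\le0.55N$. By (8), one of $R_v,R_{v'}$ is then at least $1$. In all cases,
$$1\le B_{t+10H}+\sum_{u=t-H}^{t+10H}\big(L_u+R_u+I_u\mathbb I\{m_u\ge1\}\big).$$
Averaging gives
$$\langle I\,\mathbb I\{m\ge1\}\rangle\ge\frac1{12H}-K\langle L\rangle-o(1).\tag{10}$$

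**Step 4: Medium demands are rare.** Let $M=c_0/q^2$, where $c_0$ is a small absolute constant fixed in Step 5. For $y\ge M$, define
$$\phi(y)=q\langle Im\,\mathbb I\{m>y\}\rangle+qN\langle X\rangle+\langle L\rangle.$$
Suppose $I_t=1$ and $y<m_t\le2y$. Apply Lemma B.1 to the marks at time $t$, with unit weights and $b=9q+5/\sqrt{m_t}$, choosing the sum according to the sign of $Z_t$. By (5), with conditional probability at least $e^{-C-Cq^2y}$,
$$\beta|Z_{t+3}|+10L_t^+\ge8qy.$$
Now use (7) at time $t+3$. The terms with $m\le2y$ contribute at most $2qy\beta/(1-\beta)\le7qy$ to $\beta|Z_{t+3}|$. On the same event, therefore,
$$qy\le q\sum_{l\ge1}\beta^l\,\mathbb E_{t+3}\big[m_{t+3l}\mathbb I\{m_{t+3l}>2y\}\big]+KR_{t+3}+10L_t^+.$$
When $I_t=1$, we have $1-I_{t+3l}\le X_{t+3}+\dots+X_{t+3l}$. Taking expectations and averaging over $t$ gives
$$qy\,\langle I\,\mathbb I\{y<m\le2y\}\rangle\le Ke^{Cq^2y}\phi(2y),\qquad\text{and so}\qquad\phi(y)\le Ke^{Cq^2y}\phi(2y).$$

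The first term of $\phi(y)$ vanishes once $y\ge N/h^2$. Starting from $y=M$, this takes $O(\log\log N)$ doublings, over which the exponents $Cq^2y$ sum to at most $Ch^{-2}\log N$. Hence $\phi(M)\le N^{C/h}(qN\langle X\rangle+\langle L\rangle)$. Since $qM\langle I\,\mathbb I\{m>M\}\rangle\le\phi(M)$, inequality (9) yields
$$\langle X\rangle+\langle I\,\mathbb I\{m>M\}\rangle\le N^{-1/2+C/h}\langle L\rangle+1/N.\tag{11}$$

**Step 5: Small demands create drift.** The variable $\xi_t$ is a sum of $m_t$ independent centered terms, each bounded by $1$ and with variance at least $1/6$. Its fourth moment is at most $3m_t^2$, so $\mathbb E_t|\xi_t|\ge c\sqrt{m_t}$.

Let $Y=|Z_t+\xi_t|$, and take norms under $\mathbb E_t$. Jensen's inequality gives $\|Y\|_1\ge|Z_t|$, and then $2\|Y\|_1\ge\mathbb E_t|\xi_t|$. Thus
$$\|Y\|_1\ge\max\{|Z_t|,c\sqrt{m_t}\},\qquad\|Y\|_2\le C\|Y\|_1.$$
For $p<1$, Hölder's inequality gives $\|Y\|_1\le\|Y\|_p^{1-s}\|Y\|_2^s$, where $1=(1-s)/p+s/2$. As $p\to1$ we have $s\to0$. So there is an absolute $p<1$ with $\|Y\|_p\ge\sqrt\beta\,\|Y\|_1$.

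Use (6), the subadditivity of $y\mapsto y^p$, and the fact that $L_t^+$ is an integer. We obtain
$$\mathbb E_t|Z_{t+3}|^p\ge\beta^{-p/2}\max\{|Z_t|,c\sqrt{m_t}\}^p-(qm_t/\beta)^p-KR_t.$$
If $m_t\le M$, then $qm_t\le\sqrt{c_0m_t}$. For a small enough $c_0$, it follows that
$$m_t\le M\quad\Longrightarrow\quad\mathbb E_t|Z_{t+3}|^p\ge|Z_t|^p+c\,\mathbb I\{m_t\ge1\}-KR_t.\tag{12}$$

**Step 6: Completing the proof.** Consider the bounded process $I_t|Z_t|^p$. Since $I_{t+3}\ge I_t-X_{t+3}$, shift invariance gives
$$\langle I_t|Z_t|^p\rangle\ge\langle I_t|Z_{t+3}|^p\rangle-\langle X_t|Z_t|^p\rangle.$$
Apply (12) when $m_t\le M$. When $m_t>M$, and in the last term, use $|Z_t|^p\le K(qN)^p+KR_t$, which follows from (7). This gives
$$c\,\langle I\,\mathbb I\{1\le m\le M\}\rangle\le K\langle L\rangle+K(qN)^p\big(\langle X\rangle+\langle I\,\mathbb I\{m>M\}\rangle\big).$$

The constants $p$ and $C$ do not depend on $h$. Fix $h\equiv2\pmod5$ large enough for Steps 2 and 3, and such that $C/h<(1-p)/2$ in (11). Since $qN=\frac12\sqrt{N\log N}$, inequality (11) now gives
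$$\langle I\,\mathbb I\{m\ge1\}\rangle\le K\langle L\rangle+o(1).$$
Together with (10), this shows that $1/(12H)\le K\langle L\rangle+o(1)$. All estimates are uniform over policies, over $\theta$, and over initial states with an arm in $\mathsf z$. Hence $\langle L\rangle\ge c_1$ for all large $N$. ∎
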